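\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,mathtools,booktabs}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\X}{\mathcal X}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\pro}[2]{\langle #1,#2\rangle}
\DeclareMathOperator*{\argmin}{argmin}

\begin{document}

\title{A Short Proof of the Optimal Regret Bound\\
for Contaminated Online Convex Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An online convex optimization problem is $k$-contaminated if all but $k$ of
its $T$ objective functions are strongly convex or exp-concave. Kamijima and
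Ito proved that the optimal regret $O(\log T+\sqrt k)$ is attainable when the
class of each function is revealed after the round. We give a short,
self-contained proof of this theorem that uses no matrices, no projections,
and no quadratic approximation of exp-concave functions. The learner
minimizes a single integral, and each round is handled either by the
first-order condition for the minimum or by expanding a square. The proof
also improves the exp-concave term from $O(d(1/\alpha+GD)\log T)$ to
$(d/\alpha)\log T$. With Gaussian weights, the same argument proves the
original bound for the original, efficient algorithm.
\end{abstract}

\section{Introduction}

In online convex optimization (OCO), a learner picks points from a convex set
in $\R^d$ for $T$ rounds, pays a convex loss each time, and is compared with
the best fixed point. For a set of diameter $D$ and gradients of norm at most
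$G$, Online Gradient Descent (OGD) has regret $O(GD\sqrt T)$
\citep{zinkevich}. Curvature lowers the attainable regret to
$O((G^2/\lambda)\log T)$ for $\lambda$-strongly convex losses and to
$O((d/\alpha)\log T)$ for $\alpha$-exp-concave losses \citep{hak}.

\citet{ki} asked what remains of the logarithmic bounds when $k$ of the
losses are merely convex. Their main upper bound (Theorem~6.2 of their paper)
concerns a learner who sees the gradient and the class of each loss after
playing. It states that a Newton-type algorithm, which does not know $k$,
achieves
\begin{equation}\label{eq:main}
R_T=O\left(\left(\frac{G^2}{\lambda}+\frac d\gamma\right)\log T
+GD\sqrt k\right),
\qquad \gamma\coloneqq\frac12\min\left\{\frac1{GD},\alpha\right\}.
\end{equation}
They also show, by combining classical lower bounds, that the order
$\log T+\sqrt k$ cannot be improved.

Their proof of \eqref{eq:main} has four ingredients: a quadratic lower bound
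for exp-concave functions, a telescoping argument with projections in
changing matrix norms, an inequality between traces and log-determinants, and
a three-part lemma that bounds sums of inverse-matrix norms of the gradients.
We show that the bound can be reached without any of them.

\begin{table}[t]
\caption{Regret bounds when the class of each loss is revealed. Here $n$
losses are strongly convex, $n'$ are exp-concave, and
$H_n=\sum_{i=1}^n1/i$.}\label{table}
\begin{center}\small
\begin{tabular}{ll}
\toprule
\textbf{ALGORITHM}&\textbf{UPPER BOUND}\\
\midrule
Newton-type \citep{ki}
&$O((\frac d\gamma+\frac{G^2}\lambda)\log T+GD\sqrt k)$\\[4pt]
Algorithm~\ref{alg} \textbf{(Theorem~\ref{thm:main})}
&$\frac d\alpha\log T+\frac{G^2}{2\lambda}H_n+\frac32GD\sqrt{k+1}$\\[4pt]
Newton-type \textbf{(Theorem~\ref{thm:newton})}
&$\frac d{2\gamma}\log(1+n')+\frac{G^2}{2\lambda}H_n
+\frac{GD}{\sqrt2}(3\sqrt k+1)$\\
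\bottomrule
\end{tabular}
\end{center}
\end{table}

\subsection{Our Contribution}

We prove three things.
(i) Section~\ref{sec:short} contains the short proof of \eqref{eq:main}. It
has the same assumptions and feedback as the original, and it gives the
sharper bound in Table~\ref{table}.
(ii) The learner in that proof evaluates integrals over the decision set, and
we do not claim that it is efficient. Section~\ref{sec:newton} therefore
applies the same argument to the unmodified algorithm of \citet{ki}, which
gives their theorem exactly as stated. The quadratic lower bound and the
projection return there, because that algorithm is built from them. The
log-determinant inequality and the three-part lemma are still not needed.
(iii) Section~\ref{sec:universal}, on which (i) and (ii) do not depend,
derives their two theorems on universal algorithms from one short
computation. We do not revisit their lower bounds.

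The idea is as follows. The analysis of OGD with step size $1/a$ follows, for
a fixed comparator $u$, the quantity
\[
(\text{regret against }u)+\frac a2\|u-x\|^2,
\]
where $x$ is the next action. We exponentiate this quantity, integrate it
over $u$, and play the $x$ that minimizes the integral. The gradient of
$\frac12\|u-x\|^2$ is $x-u$, so the minimizer is automatically the mean of
the density being integrated. Playing the mean is what exponential weights
needs in an exp-concave round, and such a round costs nothing. In any other
round, a gradient step changes the exponent by the same amount for every $u$,
so the round costs what it would cost OGD.

\section{Related Work}

The two methods that we join are classical. Playing the mean of a density on
the decision set, and comparing with a shrunken copy of that set, come from
universal portfolios \citep{cover,bk}. \citet{hak} extended this method to
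exp-concave losses. Our linear weight update is that of Prod
\citep{cms,kve}. Identity~\eqref{eq:square} below is the usual one-step
identity for OGD \citep{zinkevich}. Adding artificial curvature in rounds
that lack it is due to \citet{bhr}, and we take from \citet{ki} the idea of
tuning it by the number of contaminated rounds seen so far. The step that we
have not found in earlier work is to couple the two methods by minimizing the
integral \eqref{eq:Z}.

The closest earlier technique is the interpretation of OGD and the Online
Newton Step as exponential weights with Gaussian densities
\citep{metagrad,koolen,faces}, which we borrow in Section~\ref{sec:newton}.
The general bound of \citet{faces} for quadratic surrogate losses can replace
the telescoping argument of \citet{ki}. It ends with the same sum of
inverse-matrix norms, however, and that sum must still be estimated.

\emph{Universal} algorithms, such as MetaGrad \citep{metagrad}, Maler
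\citep{maler}, and USC \citep{usc}, are not told the class of the losses.
\citet{ki} showed that they have regret $O(\log T+\sqrt{k\log T})$ under
contamination. More recently, \citet{asgari} and \citet{yang} designed
universal algorithms without a grid of experts, and the former also obtains
this rate for contaminated strongly convex losses. The cancellation that we
use in Section~\ref{sec:universal} is standard in this literature, and
\citet[Theorem~2]{asgari} uses a form of it for varying strong convexity.

\section{Problem Setting}

This section fixes the notation and records the inequalities that express
curvature.

\subsection{OCO Framework and Assumptions}

Let $\X\subset\R^d$ be nonempty, compact, and convex. In round
$t\in[T]\coloneqq\{1,\dots,T\}$, the learner plays $x_t\in\X$ before seeing
the differentiable convex loss $f_t$. We write
\[
g_t\coloneqq\nabla f_t(x_t),\qquad
r_t(u)\coloneqq\pro{g_t}{x_t-u},\qquad
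R_T^u\coloneqq\sum_{t=1}^T\bigl(f_t(x_t)-f_t(u)\bigr).
\]
The regret is $R_T\coloneqq\max_{u\in\X}R_T^u$, and $x^*$ denotes a
maximizer. Asymptotic bounds refer to $T\ge2$.

\begin{assumption}
There are known constants $D,G>0$ with $\|x-y\|\le D$ and
$\|\nabla f_t(x)\|\le G$ for all $x,y\in\X$ and $t\in[T]$.
\end{assumption}

If $f_t$ is $\lambda$-strongly convex, then by definition
\begin{equation}\label{eq:sc}
f_t(x_t)-f_t(u)\le r_t(u)-\frac\lambda2\|u-x_t\|^2\qquad(u\in\X).
\end{equation}
Convexity is the case $\lambda=0$. If $f_t$ is $\alpha$-exp-concave, that is,
if $e^{-\alpha f_t}$ is concave, then $e^{-\alpha f_t}$ lies below its
tangent plane at $x_t$. This reads
\begin{equation}\label{eq:ec}
e^{\alpha(f_t(x_t)-f_t(u))}\le1+\alpha r_t(u)\qquad(u\in\X).
\end{equation}
The short proof needs only \eqref{eq:sc} and \eqref{eq:ec}. The results about
existing algorithms also use the following well-known consequence of
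\eqref{eq:ec} \citep[cf.][]{hak}, proved in Appendix~\ref{app}.

\begin{lemma}\label{lem:quad}
If $f_t$ is $\alpha$-exp-concave and $\gamma$ is as in \eqref{eq:main}, then
$f_t(x_t)-f_t(u)\le r_t(u)-\frac\gamma2r_t(u)^2$ for all $u\in\X$.
\end{lemma}

\subsection{Contaminated Case}

\begin{definition}
Fix $\lambda,\alpha>0$. The losses are \emph{$k$-contaminated} if $[T]$ is
partitioned into sets $S_1,S_2,U$ such that $f_t$ is $\lambda$-strongly
convex for $t\in S_1$, $f_t$ is $\alpha$-exp-concave for $t\in S_2$, and
$|U|=k$. The \emph{class} of round $t$ is the part that contains $t$.
\end{definition}

We put $n_t\coloneqq|S_1\cap[t]|$, $k_t\coloneqq|U\cap[t]|$,
$n\coloneqq|S_1|$, and $H_n\coloneqq\sum_{i=1}^n1/i\le1+\log T$, with
$n_0=k_0=H_0=0$.

\section{Regret Upper Bounds by Universal Algorithms}\label{sec:universal}

We first treat learners that are not told the classes. Theorems~5.3 and~5.6
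of \citet{ki} turn a second-order regret bound into a bound under
contamination. The next statement contains both, and its proof avoids their
case distinction and quadratic inequality.

\begin{theorem}\label{thm:universal}
Let $u_t\in\X$, $v_t\in[0,G^2D^2]$, and $c_t,\rho_1,\rho_2\ge0$ satisfy
\[
f_t(x_t)-f_t(u_t)\le r_t(u_t)-\frac{c_tv_t}2\quad(t\in[T]),
\qquad
\sum_tr_t(u_t)\le\sqrt{\rho_1\sum\nolimits_tv_t}+\rho_2.
\]
For $c>0$, let $\kappa\coloneqq\sum_t\max\{1-c_t/c,0\}$. Then
\[
\sum_t\bigl(f_t(x_t)-f_t(u_t)\bigr)
\le\frac{\rho_1}{2c}+GD\sqrt{\kappa\rho_1}+\rho_2.
\]
\end{theorem}

\begin{proof}
Let $Q\coloneqq\sum_tc_tv_t$. Since $1\le c_t/c+\max\{1-c_t/c,0\}$, we have
$\sum_tv_t\le Q/c+\kappa G^2D^2$. The left-hand side is therefore at most
\[
\left(\sqrt{\rho_1Q/c}-Q/2\right)+GD\sqrt{\kappa\rho_1}+\rho_2,
\]
and the bracket is at most $\rho_1/(2c)$ by the AM--GM inequality.
\end{proof}

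Let $u_t=u$ be constant. For $\alpha_t$-exp-concave losses,
Lemma~\ref{lem:quad} (or convexity, if $\alpha_t=0$) allows $v_t=r_t(u)^2$
and $c_t=\frac12\min\{1/(GD),\alpha_t\}$. This gives their Theorem~5.3. For
$\lambda_t$-strongly convex losses, \eqref{eq:sc} allows
$v_t=G^2\|x_t-u\|^2$ and $c_t=\lambda_t/G^2$. With $c=\lambda/G^2$, this
gives their Theorem~5.6.

\begin{remark}
The bounds for particular algorithms follow, as in their paper, by inserting
the published values of $\rho_1$ and $\rho_2$. Taking $u_t$ to be the output
of an expert also covers the meta-regret of USC, which they treat in two
further proofs.
\end{remark}

\section{Regret Upper Bounds Given Additional Information}

From now on, the learner observes $g_t$ and the class of round $t$ after
playing $x_t$. It knows neither $k$ nor $T$.

\subsection{The Short Proof}\label{sec:short}

Let $\mu$ be the uniform probability measure on $\X$, taken within the affine
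hull of $\X$. Algorithm~\ref{alg} keeps a weight function $w_t$ on $\X$ and a
number $a_t>0$, and it minimizes
\begin{equation}\label{eq:Z}
Z_t(x)\coloneqq\int w_t(u)\exp\left(\frac{\alpha a_t}2\|u-x\|^2\right)\dd\mu(u)
\qquad(x\in\R^d).
\end{equation}

\begin{algorithm}[ht]
\caption{Minimizing the integral}\label{alg}
\begin{algorithmic}[1]
\REQUIRE $\X$, $D$, $G$, $\alpha$, $\lambda$
\STATE Set $w_0\equiv1$ and $a_0\coloneqq G/D$.
\FOR{$t=1,2,\dots$}
\STATE Play $x_t\coloneqq\argmin_{x\in\R^d}Z_{t-1}(x)$. Observe $g_t$ and the
class of round $t$.
\STATE Set $a_t\coloneqq\lambda n_t+(G/D)\sqrt{k_t+1}$,
$m_t\coloneqq a_t-a_{t-1}$, and
\[
w_t(u)\coloneqq w_{t-1}(u)\cdot
\begin{dcases}
1+\alpha r_t(u),&t\in S_2,\\
\exp\left(\alpha r_t(u)-\frac{\alpha m_t}2\|u-x_t\|^2\right),&t\notin S_2.
\end{dcases}
\]
\ENDFOR
\end{algorithmic}
\end{algorithm}

We begin with the effect of one round.

\begin{lemma}\label{lem:step}
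Algorithm~\ref{alg} is well defined and plays points of $\X$. Moreover,
\[
\min Z_t\le\min Z_{t-1}\cdot
\begin{cases}
1,&t\in S_2,\\
e^{\alpha G^2/(2a_t)},&t\notin S_2.
\end{cases}
\]
\end{lemma}

\begin{proof}
Assume inductively that $w_{t-1}$ is positive and continuous on $\X$. Then
$Z_{t-1}$ is smooth, strictly convex, and tends to infinity with $\|x\|$. Its
gradient vanishes at the unique minimizer $x_t$, that is,
\begin{equation}\label{eq:mean}
\int(x_t-u)\,w_{t-1}(u)
\exp\left(\frac{\alpha a_{t-1}}2\|u-x_t\|^2\right)\dd\mu(u)=0.
\end{equation}
Thus $x_t$ is an average of points of $\X$ and belongs to $\X$. By
\eqref{eq:ec}, $w_t$ is again positive.

If $t\in S_2$, then $a_t=a_{t-1}$, and the inner product of \eqref{eq:mean}
with $\alpha g_t$ gives $Z_t(x_t)=Z_{t-1}(x_t)$.

If $t\notin S_2$, expanding a square gives, for every $u$,
\begin{equation}\label{eq:square}
r_t(u)-\frac{m_t}2\|u-x_t\|^2
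+\frac{a_t}2\Bigl\|u-x_t+\frac{g_t}{a_t}\Bigr\|^2
=\frac{a_{t-1}}2\|u-x_t\|^2+\frac{\|g_t\|^2}{2a_t}.
\end{equation}
Hence $Z_t(x_t-g_t/a_t)=e^{\alpha\|g_t\|^2/(2a_t)}Z_{t-1}(x_t)$.
\end{proof}

The regret bound follows by estimating $\min Z_T$ from both sides.

\begin{theorem}\label{thm:main}
For $k$-contaminated losses, Algorithm~\ref{alg} satisfies
\[
R_T\le\frac d\alpha\log T+\frac{G^2}{2\lambda}H_n+\frac32GD\sqrt{k+1}.
\]
\end{theorem}

\begin{proof}
Write $K\coloneqq\sqrt{k+1}-1$. We have $a_t\ge\lambda i$ in the $i$th round
of $S_1$, and $a_t\ge(G/D)\sqrt{i+1}$ in the $i$th round of $U$. Since
$\min Z_0\le e^{\alpha GD/2}$ and $\sum_{i=1}^k(i+1)^{-1/2}\le2K$,
Lemma~\ref{lem:step} gives
\begin{equation}\label{eq:upper}
\frac1\alpha\log\min Z_T
\le\frac{GD}2+\sum_{t\notin S_2}\frac{G^2}{2a_t}
\le\frac{GD}2+\frac{G^2}{2\lambda}H_n+GDK.
\end{equation}

By \eqref{eq:sc} and \eqref{eq:ec}, round $t$ multiplies the weight of
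$u\in\X$ by at least $e^{\alpha(f_t(x_t)-f_t(u))}$, apart from a factor
$e^{-\alpha m_tD^2/2}$ when $t\in U$. As $\sum_{t\in U}m_t=GK/D$, we obtain
\[
w_T(u)\ge\exp\bigl(\alpha(R_T^u-GDK/2)\bigr).
\]
The set $(1-1/T)x^*+(1/T)\X\subset\X$ has $\mu$-measure at least $T^{-d}$.
Its points are within $D/T$ of $x^*$, so they satisfy $R_T^u\ge R_T-GD$.
Since $\min Z_T\ge\int w_T\dd\mu$, it follows that
\begin{equation}\label{eq:lower}
\frac1\alpha\log\min Z_T\ge R_T-GD-\frac{GDK}2-\frac d\alpha\log T.
\end{equation}
Comparing \eqref{eq:upper} with \eqref{eq:lower} proves the theorem.
\end{proof}

Both $1/\alpha$ and $GD$ are at most $1/(2\gamma)$, so Theorem~\ref{thm:main}
implies \eqref{eq:main}. It is stronger when $\alpha GD$ is large, because it
has no term of order $GDd\log T$.

\begin{remark}
The two special cases noted by \citet{ki} are included. If $S_1=\emptyset$,
the term with $\lambda$ vanishes. If rounds are only ever assigned to $S_1$
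or $U$, then $\alpha$ is a free parameter, and the choice
$\alpha=d\lambda/G^2$ gives the dimension-free bound
$O((G^2/\lambda)\log T+GD\sqrt{k+1})$.
\end{remark}

\subsection{The Newton-Type Algorithm}\label{sec:newton}

We now run the same argument for Algorithm~1 of \citet{ki}, which we recall.
Write $\|v\|_A^2\coloneqq\pro{Av}v$ and $\varepsilon\coloneqq\sqrt2G/D$. In
this subsection,
\[
m_t\coloneqq
\begin{cases}
\lambda,&t\in S_1,\\
0,&t\in S_2,\\
G/(D\sqrt{2k_t}),&t\in U,
\end{cases}
\qquad
M_t\coloneqq
\begin{cases}
\gamma g_tg_t^\top,&t\in S_2,\\
m_tI,&t\notin S_2.
\end{cases}
\]
Starting from any $x_1\in\X$ and $A_0=\varepsilon I$, the algorithm sets
\begin{equation}\label{eq:newton}
A_t=A_{t-1}+M_t,\quad
y_{t+1}=x_t-A_t^{-1}g_t,\quad
x_{t+1}=\argmin_{x\in\X}\|x-y_{t+1}\|_{A_t}.
\end{equation}

\begin{theorem}\label{thm:newton}
For $k$-contaminated losses, algorithm \eqref{eq:newton} satisfies
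\[
R_T\le\frac d{2\gamma}\log(1+|S_2|)+\frac{G^2}{2\lambda}H_n
+\frac{GD}{\sqrt2}(3\sqrt k+1).
\]
In particular, it satisfies \eqref{eq:main}.
\end{theorem}

\begin{proof}
We use Gaussian weights
$w_t(u)=h_t\exp(-\frac\gamma2\|u-x_{t+1}\|_{A_t}^2)$ on $\R^d$. Here $h_0=1$,
and $h_t$ is defined by completing the square:
\[
\tilde w_t(u)\coloneqq w_{t-1}(u)
\exp\left(\gamma r_t(u)-\frac\gamma2\|u-x_t\|_{M_t}^2\right)
=h_t\exp\left(-\frac\gamma2\|u-y_{t+1}\|_{A_t}^2\right).
\]
Thus $w_t$ is a translate of $\tilde w_t$. Projecting onto $\X$ does not
increase the distance to any point of $\X$, so $w_t\ge\tilde w_t$ on $\X$.

Define $Z_t$ by \eqref{eq:Z} with Lebesgue measure on $\R^d$, with $\gamma$
in place of $\alpha$, and with $a_t\coloneqq m_1+\dots+m_t$. Because
$\gamma G^2\le\varepsilon$,
\begin{equation}\label{eq:width}
\varepsilon I\preceq A_t-a_tI\preceq\varepsilon(1+|S_2|)I.
\end{equation}
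Hence $Z_t$ is finite. It is convex and symmetric about $x_{t+1}$, so it is
minimized at $x_{t+1}$. Translating the weight does not change the minimum
value, so we may compute $\min Z_t$ with $\tilde w_t$ in place of $w_t$.

The inequality of Lemma~\ref{lem:step} now holds with $\gamma$ in place of
$\alpha$. For $t\notin S_2$, this is \eqref{eq:square} again. For $t\in S_2$,
the update multiplies the integrand of $Z_{t-1}(x_t)$ by $e^{z-z^2/2}$, where
$z=\gamma r_t(u)$. The reflection $u\mapsto2x_t-u$ preserves that integrand
and changes the sign of $z$, so the factor may be replaced by
$e^{-z^2/2}\cosh z\le1$. (This symmetrization is familiar from
self-normalized inequalities; see \citealp{pena}.)

It remains to bound $\min Z_T$ from below. By \eqref{eq:width} and scaling,
\[
\min Z_T=h_T\int e^{-\frac\gamma2\|v\|^2_{A_T-a_TI}}\dd v
\ge h_T(1+|S_2|)^{-d/2}\min Z_0.
\]
By \eqref{eq:sc}, Lemma~\ref{lem:quad}, and $w_t(x^*)\ge\tilde w_t(x^*)$,
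\[
\frac1\gamma\log h_T\ge\frac1\gamma\log w_T(x^*)
\ge R_T-\frac{D^2}2\Bigl(\varepsilon+\sum_{t\in U}m_t\Bigr).
\]
Together, these estimates give
\[
R_T\le\frac d{2\gamma}\log(1+|S_2|)+\frac{GD}{\sqrt2}
+\sum_{t\in S_1}\frac{G^2}{2a_t}
+\sum_{t\in U}\left(\frac{G^2}{2a_t}+\frac{D^2m_t}2\right).
\]
Within each class $m_t$ is nonincreasing, so $a_t\ge im_t$ in the $i$th round
of that class. The $i$th terms of the two sums are therefore at most
$G^2/(2\lambda i)$ and $3GD/(2\sqrt{2i})$. Finally,
$\sum_{i=1}^ki^{-1/2}\le2\sqrt k$.
\end{proof}

\section{Conclusion}

We derived the optimal regret bound for contaminated OCO from one integral,
whose minimizer serves both as the mean for exponential weights and as the
iterate for gradient descent. The resulting bound is the sum of the classical
bounds for the three classes of losses. The argument uses the class of each
round, so it leaves untouched the question of \citet{ki} whether
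$O(\log T+\sqrt k)$ regret is attainable from gradients alone.

\appendix
\section{Missing Proofs}\label{app}

\subsection{Proof of Lemma~\ref{lem:quad}}

We include the standard argument for completeness.

\begin{proof}
Since $2\gamma\le\alpha$, the map $s\mapsto s^{2\gamma/\alpha}$ is concave
and increasing, so $f_t$ is also $2\gamma$-exp-concave. Put
$z\coloneqq2\gamma r_t(u)\le2\gamma GD\le1$. Inequality \eqref{eq:ec}, with
$2\gamma$ in place of $\alpha$, shows that $z>-1$ and that
\[
2\gamma\bigl(f_t(x_t)-f_t(u)\bigr)\le\log(1+z)\le z-\frac{z^2}4.
\]
For the last step, note that $z-z^2/4-\log(1+z)$ vanishes at $0$, and that
its derivative $z(1-z)/(2(1+z))$ has the sign of $z$ on $(-1,1)$. Dividing by
$2\gamma$ completes the proof.
\end{proof}

\end{document}
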